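\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Sw}{\mathsf{S}}

\begin{document}
\begin{frontmatter}

\title{Sharp Switching Bounds for Terminal Control of Linear Volterra Integral Equations having Singular and Nonsingular Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the switchings of optimal controls for linear Volterra equations in $\R^n$ with a singular kernel of order $\alpha\in(0,1)$ and a nonsingular kernel. The coefficients are polynomials in $t-s$, the control takes values in $[-1,1]$, and the cost and constraints involve only the terminal state. For constant coefficients and one kernel, a nondegenerate extremal has at most $n$ arcs when the horizon is short relative to the size of the state matrices. We show that this $n$-interval theorem fails when both kernels are present, and we find its exact replacement. The worst-case number of arcs is $n(n+3)/2$ if $\alpha$ is irrational or has denominator greater than $n$. It is $qn-(q-1)(q-2)/2$ if $\alpha$ has denominator $q\le n$. The bound is attained on an open set of systems, some of which have arbitrarily small, symmetric, negative definite matrices. We obtain the exact number $N$ for coefficients of every degree. On an arbitrary horizon $T$ and for $n\ge2$, the worst case is of order $N+\Omega T$ with absolute constants, where $\Omega$ measures the size of the state matrices. If all characteristic roots are real, then $6N+2$ switchings suffice on every horizon.
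\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}\label{S1}

This paper concerns the optimal control problem
\begin{align}\label{cost}
\textbf{(P)}\qquad \text{minimize } h(x(T)) \text{ over measurable } u:[0,T]\to[-1,1],
\end{align}
where $\alpha\in(0,1)$ and the state $x(t)\in\R^n$ solves
\begin{align}\label{state}
x(t)=x_0+\int_0^t\frac{A^f(t-s)x(s)+B^f(t-s)u(s)}{(t-s)^{1-\alpha}}\dd s+\int_0^t\bigl[A^g(t-s)x(s)+B^g(t-s)u(s)\bigr]\dd s,
\end{align}
under the terminal state constraint
\begin{align}\label{term}
x(T)\in F .
\end{align}
The coefficients are polynomials, and the case of constants already shows the main phenomenon. Section \ref{S22} gives the precise setting.

Moon \cite{Moon} formulated a maximum principle for state-constrained Volterra equations in which a singular and a nonsingular kernel act together. It extends the work of Lin and Yong \cite{LY}, where only the singular kernel appears. Equation \eqref{state} is the linear equation of \cite[Example 4.2]{Moon} with coefficients of convolution type. For \textbf{(P)}, the maximum condition says that an optimal control is the sign of a switching function. It does not say how often this sign changes.

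For ordinary differential equations this question has a classical answer. If $\dot x=Ax+Bu$ and $A$ has real spectrum, then a nonzero switching function has at most $n-1$ zeros. This is Feldbaum's $n$-interval theorem \cite{Feld,PBGM}. The same count holds for any $A$ on short horizons; see \cite{Hajek}, and see \cite{Suss} for switching bounds for nonlinear systems. Such a theorem fixes in advance the number of unknown switching times. It is therefore natural to ask whether it can be added to the maximum principle of \cite{Moon}.

Time-optimal bang-bang controls for linear equations of a single fractional order are studied in \cite{MO,TC}. Equations with several rational orders can be rewritten as larger systems of one order \cite[Chapter 8]{Diet}. The dimension then grows with the common denominator, and the reduction is unavailable for irrational $\alpha$. We know of no earlier sharp switching bound for \eqref{state}, nor of a bound that is independent of $\alpha$.

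Our aim is to determine the best bound. We first treat horizons that are short relative to the state matrices (Theorem \ref{T1}). The worst-case number of arcs is then exactly the number $N$ of distinct positive values of $j\alpha+k$ on a certain lattice polygon. For constant coefficients,
\begin{align}\label{Nconst}
N=\begin{cases}
n(n+3)/2, & \text{if $\alpha$ is irrational or has denominator } q>n,\\
qn-(q-1)(q-2)/2, & \text{if $\alpha$ has denominator } q\le n,
\end{cases}
\end{align}
where denominators are taken in lowest terms. Each kernel alone allows $n$ arcs, but the two together can force quadratically many. This happens even when the state matrices are symmetric, negative definite and as small as we wish.

We then treat arbitrary horizons (Theorem \ref{T2}). For $n\ge2$ we determine the worst case up to absolute constants, simultaneously in the dimension, the degrees, the order, the size of the matrices and the horizon. We also prove a form of Feldbaum's theorem: if the characteristic roots are real, then $6N+2$ switchings suffice for every $T$.

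Several of our tools have earlier sources. With constant coefficients, the transfer function of \eqref{state} is that of a Fornasini--Marchesini system \cite{FM}, restricted to a curve. The lower bound requires a polynomial with quadratically many coefficients to be realized with only $n$ states. For constant coefficients, our realization (Lemma \ref{Lreal}) is a real form of the degree-by-degree construction of determinantal representations due to Plestenjak \cite{Ples}. We extend it to the trapezoidal Newton polygons that arise from polynomial coefficients. The upper bounds use classical facts on Chebyshev systems \cite{KS,PS} and the usual splitting of a fractional impulse response into residues and a cut integral \cite{GM}. Lemma \ref{LC} is an analogue of Tijdeman's estimate for exponential polynomials \cite{Tij}, for real zeros, in which a completely monotone summand is allowed. No result of \cite{Moon} is needed in the proofs.

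Section \ref{S2} fixes the notation and the problem. Section \ref{S3} states the results, and Section \ref{S4} gives two examples. The proofs occupy Section \ref{S5}, with supporting lemmas in Appendices \ref{AA}--\ref{AC}.

\section{Notation and Problem Formulation}\label{S2}

\subsection{Notation}\label{S21}

We write $D=\mathrm d/\mathrm dt$, use $*$ for convolution on $(0,\infty)$, and use $\|\cdot\|$ for the Euclidean operator norm. Zeros and roots are always counted with multiplicity. For $\gamma>0$ let $e_\gamma(t):=t^{\gamma-1}/\Gamma(\gamma)$, so that $e_\gamma*e_{\gamma'}=e_{\gamma+\gamma'}$.

Fix integers $n\ge1$ and $d_f,d_g\ge0$, and put $a:=d_f$ and $b:=d_g+1$. For $m\ge0$ define
\begin{align*}
\Lambda_m&:=\{(j,k)\in\mathbb Z^2 : 0\le j\le m,\ 0\le k\le ja+(m-j)b\},\\
\cE_m&:=\{j\alpha+k:(j,k)\in\Lambda_m\}\setminus\{0\},\\
\Pi_m&:=\operatorname{span}_{\R}\{w^jz^k:(j,k)\in\Lambda_m\},\qquad \Pi_m^0:=\{P\in\Pi_m:P(0,0)=0\}.
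\end{align*}
The set $\Lambda_m$ consists of all sums of $m$ points of $\Lambda_1$. Hence $\Pi_l\Pi_m=\Pi_{l+m}$, where a product of subspaces means the span of the products.

The central quantity is
\begin{align*}
N:=\#\cE_n .
\end{align*}
If $\alpha$ is irrational or has denominator greater than $n$, then
\begin{align}\label{Ngen}
N=n+(d_f+d_g+1)\frac{n(n+1)}2 .
\end{align}
If $d_f=d_g=0$, then $N$ is given by \eqref{Nconst}. Both formulas are checked in Lemma \ref{LA2}.

Let $R=\sum r_{jk}w^jz^k$ be a power series that converges near the origin and has $r_{00}=0$. We associate with it the function
\begin{align*}
\cT R:=\sum r_{jk}\,e_{j\alpha+k}.
\end{align*}
This function is analytic on $(0,\infty)$ and integrable near $0$; see Appendix \ref{AB}.

\subsection{Problem Formulation}\label{S22}

\begin{assumption}\label{As}
\begin{enumerate}[(i)]
\item $A^f,A^g$ are polynomials with values in $\R^{n\times n}$, and $B^f,B^g$ are polynomials with values in $\R^n$. The degrees of $A^f,B^f$ are at most $d_f$, and those of $A^g,B^g$ are at most $d_g$.
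\item $h:\R^n\to\R$ is continuous, $F\subset\R^n$ is closed, and $x_0\in\R^n$ is given.
\end{enumerate}
\end{assumption}

Define matrices $A_\gamma$ and vectors $B_\gamma$ by
\begin{align*}
\mathcal A(t):=t^{\alpha-1}A^f(t)+A^g(t)=\sum_{\gamma\in\cE_1}A_\gamma e_\gamma(t),\qquad
\mathcal B(t):=t^{\alpha-1}B^f(t)+B^g(t)=\sum_{\gamma\in\cE_1}B_\gamma e_\gamma(t).
\end{align*}
We call $\Sigma=(A_\gamma,B_\gamma)_{\gamma\in\cE_1}$ a \emph{system} and the $A_\gamma$ its \emph{state matrices}. Their size is measured by
\begin{align*}
\Omega=\Omega(\Sigma):=\inf\Bigl\{r>0:\sum_{\gamma\in\cE_1}\|A_\gamma\|r^{-\gamma}<1\Bigr\}.
\end{align*}
For $\dot x=Ax+Bu$ this is $\|A\|$. With sums over $(j,k)\in\Lambda_1\setminus\{(0,0)\}$, put
\begin{align*}
\bA(w,z):=\sum A_{j\alpha+k}w^jz^k,\qquad \bB(w,z):=\sum B_{j\alpha+k}w^jz^k,\qquad Q:=\det(I-\bA).
\end{align*}
Since $\alpha$ is not an integer, every pair $(\bA,\bB)$ with entries in $\Pi_1^0$ comes from exactly one system. The \emph{characteristic roots} are the zeros of $Q(\lambda^{-\alpha},\lambda^{-1})$ in $\mathbb C\setminus(-\infty,0]$, with the principal branch. They satisfy $|\lambda|\le\Omega$.

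\begin{lemma}\label{L21}
Let $K:=\cT\bigl((I-\bA)^{-1}\bB\bigr)$. For each control, \eqref{state} has a unique continuous solution, and
\begin{align}\label{voc}
x(t)=x^0(t)+\int_0^tK(t-s)u(s)\dd s,
\end{align}
where $x^0$ is the solution for $u=0$. For fixed $t>0$, the vector $K(t)$ depends continuously on $\Sigma$.
\end{lemma}

The proof is in Appendix \ref{AB}. The functions $c^\top K$, $c\in\R^n$, are the \emph{switching functions}. A control is \emph{bang-bang with $k$ switchings} if it agrees almost everywhere with a $\{-1,1\}$-valued step function that has exactly $k$ jumps in $(0,T)$. It then has $k+1$ arcs.

The \emph{switching number} $\Sw(\Sigma,T)$ is the least $k$ such that every reachable state $x(T)$ is reached by a bang-bang control with at most $k$ switchings. By \eqref{voc} it does not depend on $x_0$. The reachable set is compact, and $F$ may be a single point. Thus $\Sw(\Sigma,T)$ is also the least $k$ such that every feasible problem \textbf{(P)} for $\Sigma$ has an optimal bang-bang control with at most $k$ switchings.

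\section{Statement of the Switching Bounds}\label{S3}

\begin{theorem}[Exact bound on short horizons]\label{T1}
Let Assumption \ref{As} hold, and let $\alpha_0\in(0,1)$. There is $\delta=\delta(n,d_f,d_g,\alpha_0)>0$ such that the following statements hold for all $\alpha\in[\alpha_0,1)$ and $T>0$.
\begin{enumerate}[(i)]
\item Upper bound: suppose that $\Omega T\le\delta$, or that all state matrices are strictly lower triangular. Then
\begin{align*}
\Sw(\Sigma,T)\le N-1,
\end{align*}
and every nonzero switching function has at most $N-1$ zeros in $(0,T]$.
\item Lower bound: for every $\epsilon\in(0,\delta]$ there is a nonempty open set of systems with $\Omega T<\epsilon$ and
\begin{align*}
\Sw(\Sigma,T)=N-1 .
\end{align*}
For each of them, \textbf{(P)} with $h(x)=-x_n$ and $F=\R^n$ has a unique optimal control, which is bang-bang with exactly $N-1$ switchings. When $x_0=0$, it is also the unique time-optimal control to its terminal state.
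\item The open set in (ii) can be chosen to contain a system with strictly lower triangular state matrices, and a system with symmetric negative definite state matrices.
\end{enumerate}
\end{theorem}

The switching times in our construction lie on widely separated scales. After doubling the dimension they can be placed anywhere.

\begin{corollary}\label{C1}
Fix $n,d_f,d_g,\alpha$, and let $N=\#\cE_n$. Let $\overline u$ be any bang-bang control on $[0,T]$ with at most $N-1$ switchings. Then $\overline u$ is the unique optimal control of a problem \textbf{(P)} in dimension $2n$, with the same degree bounds, a linear cost $h$, $F=\R^{2n}$, and arbitrarily small $\Omega$.
\end{corollary}

\begin{theorem}[All horizons]\label{T2}
Let Assumption \ref{As} hold, and let $\alpha\in(0,1)$ and $T>0$.
\begin{enumerate}[(i)]
\item Every system satisfies $\Sw(\Sigma,T)\le29N+88\,\Omega T$.
\item If all characteristic roots are real, then $\Sw(\Sigma,T)\le6N+2$.
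\item If $n\ge2$, then for every $\omega>0$,
\begin{align*}
\frac12\max\Bigl\{N,\frac{\omega T}{\pi}\Bigr\}\le\max_{\Omega(\Sigma)\le\omega}\Sw(\Sigma,T)\le29N+88\,\omega T .
\end{align*}
\end{enumerate}
The bounds in (i) and (ii) also hold for the number of zeros in $(0,T]$ of any nonzero switching function.
\end{theorem}

\begin{remark}[Relation to the maximum principle]
Take \cite[Theorem 3.1]{Moon} with no running cost and no inequality constraint. In the notation of that paper, let $c=-(\lambda h_x^\top+\xi_2)$. The row vector $\tilde p(t)=p(T-t)^\top$ then solves $\tilde p=c^\top\mathcal A+\tilde p*\mathcal A$. The coefficient of $u$ in the maximum condition is
\begin{align*}
(c^\top\mathcal B+\tilde p*\mathcal B)(T-t)=c^\top K(T-t).
\end{align*}
Our upper bounds therefore apply to every extremal that is nondegenerate, in the sense that this coefficient is not identically zero. By Theorem \ref{T1}(ii), no further necessary condition can reduce the number $N-1$.
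\end{remark}

\begin{remark}[Both kernels are needed]
Let the coefficients be constant and let one kernel be absent. Only the exponents $\alpha,2\alpha,\dots,n\alpha$, or only $1,\dots,n$, then occur in \eqref{cK} below. Lemma \ref{Lwr} gives at most $n-1$ zeros when $\Omega T\le\delta$. For $n=10$ this means $9$ switchings. With both kernels, the sharp bounds at the orders $\alpha=0.5$, $0.8$ and $0.01$ used in \cite{Moon} are $19$, $43$ and $64$.
\end{remark}

\begin{remark}[Symmetric systems]
Let $d_f=d_g=0$, let $A_1$ be symmetric, and let $A_\alpha$ be symmetric and negative semidefinite. At a characteristic root there is a complex unit vector $v$ with
\begin{align*}
\lambda-\lambda^{1-\alpha}\,v^*A_\alpha v=v^*A_1v\in\R .
\end{align*}
The imaginary part of the left side has the sign of $\operatorname{Im}\lambda$, so $\lambda$ is real. By Theorems \ref{T1}(iii) and \ref{T2}(ii), the worst case in this class lies between $N-1$ and $6N+2$ on every horizon.
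\end{remark}

\begin{remark}[The meaning of a short horizon]
The horizon in Theorem \ref{T1}(i) is uniform over all systems with a given bound on $\Omega$. It does not shrink as $\alpha$ approaches a rational number in $(0,1)$. If instead one fixes $\Sigma$ and lets $T\downarrow0$, nonzero switching functions eventually have at most $n-1$ zeros. Indeed, the space of switching functions has a basis of at most $n$ elements with distinct leading exponents at $0$. Their Wronskians in the variable $\log t$ are asymptotic to those of the leading terms, and Lemma \ref{LA1}(iii) applies. Theorem \ref{T1}(ii) shows that no bound on the state matrices controls the horizon on which this happens.
\end{remark}

\begin{remark}[Scope]
The upper bounds do not cover running state constraints or nonlinear dynamics. The lower bounds apply to any class containing \eqref{cost}--\eqref{term}. We do not compute $\delta$, and we do not claim that the constants in Theorem \ref{T2} are optimal.
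\end{remark}

\section{Examples}\label{S4}

\begin{example}[Four switchings in the plane]
Let $n=2$, $d_f=d_g=0$ and $\alpha=1/3$, so that $N=5$. Choose real numbers $\beta_1,\beta_2$ with
\begin{align*}
\beta_1+\beta_2=-\frac{65}3,\qquad \beta_1\beta_2=-476\,\frac{\Gamma(2/3)}{\Gamma(1/3)^2}.
\end{align*}
They exist because the prescribed product is negative. We maximize $x_2(T)$ for
\begin{align*}
x_1(t)&=\int_0^t\frac{\beta_1u(s)}{(t-s)^{2/3}}\dd s+\int_0^tu(s)\dd s,\\
x_2(t)&=\int_0^t\frac{\beta_2x_1(s)+240u(s)}{(t-s)^{2/3}}\dd s+\int_0^t[x_1(s)+300u(s)]\dd s .
\end{align*}
Convolving the kernels and writing $y=t^{1/3}$ gives
\begin{align*}
K_2(t)&=240t^{-2/3}-476t^{-1/3}+300-65t^{1/3}+t\\
&=y^{-2}(y-1)(y-2)(y-3)(y-4)(y+10).
\end{align*}
For $T>64$ the unique optimal control switches at $T-64$, $T-27$, $T-8$ and $T-1$. By Theorem \ref{T1}(i), no planar system with constant coefficients and strictly lower triangular state matrices needs more switchings. At $\alpha=1/2$ such a system needs at most three.
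\end{example}

\begin{example}[A scalar equation with unboundedly many switchings]
Let $n=1$ and $\alpha=1/2$, and maximize $x(T)$ for
\begin{align*}
x(t)=\frac2{\sqrt\pi}\int_0^t\frac{x(s)}{(t-s)^{1/2}}\dd s+\int_0^t[u(s)-2x(s)]\dd s .
\end{align*}
Here $Q=1-2w+2z$, and the characteristic roots are $\pm2i$. Formula \eqref{hankel} below holds with $H(\lambda)=(\lambda-2\sqrt\lambda+2)^{-1}$. Collapsing the contour onto the negative axis gives
\begin{align*}
K(t)=2(\cos2t+\sin2t)-\frac2\pi\int_0^\infty\frac{\sqrt r\,e^{-rt}}{r^2+4}\dd r .
\end{align*}
The last term has modulus at most $1$. Hence $K$ alternates in sign at the points $\pi/8+k\pi/2$, and the optimal control has at least $2T/\pi-2$ switchings. The horizon restriction in Theorem \ref{T1}(i) therefore cannot be dropped, even for $n=1$. Moreover, the hypothesis of Theorem \ref{T2}(ii) cannot be replaced by real spectra of the state matrices.
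\end{example}

\section{Proof of the Switching Bounds}\label{S5}

\subsection{Preliminaries on Switching Functions}

We have $Q\in\Pi_n$ and $Q(0,0)=1$. Expand $1/Q=\sum r_{jk}w^jz^k$, and define
\begin{align*}
\sigma_\gamma:=\sum_{j,k\ge0}r_{jk}\,e_{\gamma+j\alpha+k},\qquad
\cV:=\{\cT(P/Q):P\in\Pi_n^0\}=\operatorname{span}\{\sigma_\gamma:\gamma\in\cE_n\}.
\end{align*}
Since $\sigma_\gamma(t)/e_\gamma(t)\to1$ as $t\downarrow0$, these $N$ functions are linearly independent. By Cramer's rule,
\begin{align}\label{cK}
c^\top K=\cT(P_c/Q)\in\cV,\qquad P_c:=c^\top\operatorname{adj}(I-\bA)\,\bB\in\Pi_n^0 .
\end{align}
The next lemma reduces all our upper bounds to counting zeros in $\cV$. It needs no controllability assumption.

\begin{lemma}\label{Lred}
If every nonzero element of $\cV$ has at most $Z$ zeros in $(0,T]$, then $\Sw(\Sigma,T)\le Z$.
\end{lemma}

\begin{proof}
As $u$ ranges over all controls, the vectors
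\begin{align*}
\Bigl(\int_0^T\sigma_\gamma(T-t)u(t)\dd t\Bigr)_{\gamma\in\cE_n}
\end{align*}
form a convex set $\mathcal M\subset\R^N$. It is compact by weak-$*$ compactness of the set of controls. By \eqref{voc} and \eqref{cK}, $x(T)$ is the image of this vector under an affine map $\R^N\to\R^n$.

Since $N>n$ (Lemma \ref{LA2}), every point of $\mathcal M$ lies on a line along which this map is constant. The line meets the boundary of $\mathcal M$. Thus each reachable state is reached by a control whose vector lies on a supporting hyperplane of $\mathcal M$. This control maximizes $\int_0^T\sigma(T-t)u(t)\dd t$ for some nonzero $\sigma\in\cV$. It therefore equals $\operatorname{sign}\sigma(T-\cdot)$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{T1}: Upper Bound}

If the state matrices are strictly lower triangular, then $Q=1$ and $\sigma_\gamma=e_\gamma$. The claim follows from Descartes' rule (Lemma \ref{LA1}(ii)) and Lemma \ref{Lred}. In the other case we replace Descartes' rule by the following lemma.

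\begin{lemma}\label{Lwr}
There is $\delta=\delta(n,d_f,d_g,\alpha_0)>0$ with the following property. If $\alpha\ge\alpha_0$ and $\Omega T\le\delta$, then any nontrivial combination of $m$ of the functions $\sigma_\gamma$, $\gamma\in\cE_n$, has at most $m-1$ zeros in $(0,T]$.
\end{lemma}

\begin{proof}
If $\Omega=0$, then $Q=1$ and Descartes' rule applies. Let $\Omega>0$. Below, $C$ depends only on $n,d_f,d_g,\alpha_0$. Note that $N\le C$ and $\cE_n\subset[\alpha_0,n(a+b)]$.

Choose $\varrho$ with $(\varrho\Omega)^\alpha=1/2$. Every $\gamma\in\cE_1$ is at least $\alpha$. Hence, for complex $w,z$ with $|w|\le\varrho^\alpha$ and $|z|\le\varrho$,
\begin{align*}
\|\bA(w,z)\|\le\sum_\gamma\|A_\gamma\|\Omega^{-\gamma}(\varrho\Omega)^\gamma\le\frac12,\qquad |1/Q(w,z)|\le2^n .
\end{align*}
Cauchy's estimate gives $|r_{jk}|\le2^n\varrho^{-j\alpha-k}$. Put $\kappa:=(T/\varrho)^\alpha=2(\Omega T)^\alpha$. For small $\delta$ we have $\kappa\le2\delta^{\alpha_0}\le1/2$, and so
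\begin{align}\label{small}
\sum_{(j,k)\ne(0,0)}|r_{jk}|T^{j\alpha+k}\le2^n\bigl((1-\kappa)^{-2}-1\bigr)\le C\kappa .
\end{align}

Let $t=e^\tau$ and $y_\gamma(\tau):=\Gamma(\gamma)\,t\,\sigma_\gamma(t)$. With $\mu=j\alpha+k$, termwise differentiation yields
\begin{align*}
y_\gamma^{(i)}(\tau)=e^{\gamma\tau}\chi_i(\gamma),\qquad
\chi_i(\gamma):=\gamma^i+\sum_{(j,k)\ne(0,0)}r_{jk}t^{\mu}\,\frac{\Gamma(\gamma)(\gamma+\mu)^i}{\Gamma(\gamma+\mu)} .
\end{align*}
Allow $\gamma$ to range over the complex $\alpha_0/2$-neighborhood of $[\alpha_0,n(a+b)]$. There $\Gamma(\gamma)$ is bounded. Also, $s^i/\Gamma(s)$ is bounded on the half-strip $\operatorname{Re}s\ge0$, $|\operatorname{Im}s|\le1$. By \eqref{small}, $\chi_i$ is holomorphic on this neighborhood, and
\begin{align*}
|\chi_i(\gamma)-\gamma^i|\le C\kappa\qquad(0\le i<N,\ 0<t\le T).
\end{align*}

For distinct $\gamma_1,\dots,\gamma_m\in\cE_n$, column operations turn the Wronskian of $y_{\gamma_1},\dots,y_{\gamma_m}$ into
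\begin{align*}
e^{(\gamma_1+\dots+\gamma_m)\tau}\prod_{l<l'}(\gamma_{l'}-\gamma_l)\;
\det\bigl(\chi_i[\gamma_1,\dots,\gamma_l]\bigr)_{0\le i<m,\ 1\le l\le m},
\end{align*}
where brackets denote divided differences. If $\chi_i$ is replaced by $\gamma^i$, the last matrix becomes triangular, with unit diagonal and entries bounded by $C$. By Cauchy's estimate, this replacement changes each entry by at most $C\kappa$, however close the exponents are. For small $\delta$, none of these Wronskians vanishes on $(-\infty,\log T]$. Lemma \ref{LA1}(iii) finishes the proof.
\end{proof}

\subsection{Triangular Realization with $n$ States}

Let $k_j:=ja+(n-j)b$. To $P=\sum P_{jk}w^jz^k\in\Pi_n^0$ we attach the two \emph{edge polynomials}
\begin{align*}
P^{\mathrm I}(y):=\sum_{k=0}^{na}P_{nk}\,y^k,\qquad P^{\mathrm{II}}(y):=\sum_{j=0}^nP_{j,k_j}\,y^j .
\end{align*}
They have the same leading coefficient $P_{n,na}$. We call $P$ \emph{split} if this coefficient is nonzero and each edge polynomial has only real simple roots. When $a=0$, the root condition on $P^{\mathrm I}$ is empty.

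\begin{lemma}\label{Lreal}
If $P\in\Pi_n^0$ is split, then there is an $n$-dimensional system with strictly lower triangular state matrices such that the last component of $(I-\bA)^{-1}\bB$ is $P$.
\end{lemma}

\begin{proof}
By scaling $\bB$ we may assume $P_{n,na}=1$.

\emph{Step 1: factorization modulo $\Pi_{n-1}$.} Write $P^{\mathrm I}=\phi_1\cdots\phi_n$, where the $\phi_i$ are real, monic, pairwise coprime and of degree $a$. Write $P^{\mathrm{II}}(y)=\prod_i(y+\zeta_i)$ with distinct real $\zeta_i$. We construct
\begin{align*}
\ell_i=w\phi_i(z)+\zeta_iz^b+\sum_{\nu=1}^{b-1}\eta_{i\nu}z^{b-\nu}\in\Pi_1^0
\end{align*}
such that
\begin{align}\label{top}
P-\ell_1\cdots\ell_n\in\Pi_{n-1}.
\end{align}
Call $k_j-k$ the depth of the monomial $w^jz^k\in\Pi_n$. For any choice of the $\eta_{i\nu}$, the difference in \eqref{top} has no term of depth $0$ and no term with $j=n$.

We choose the $\eta_{i\nu}$ for $\nu=1,\dots,b-1$ in turn. They do not affect terms of depth less than $\nu$. At depth $\nu$ they add to the product the polynomial
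\begin{align*}
z^{b-\nu}\sum_{i=1}^n\eta_{i\nu}\prod_{i'\ne i}(wz^a+\zeta_{i'}z^b).
\end{align*}
The polynomials $\prod_{i'\ne i}(y+\zeta_{i'})$ form a basis in degrees less than $n$. Hence this contribution can be any combination of the monomials $w^jz^{k_j-\nu}$ with $j<n$, and we can cancel all terms of depth $\nu$. The terms left at the end have $j\le n-1$ and $k\le k_j-b=ja+(n-1-j)b$. This proves \eqref{top}.

\emph{Step 2: a division property.} We claim that, for $i\ne i'$ and $m\ge1$,
\begin{align}\label{div}
\Pi_{m+1}=\ell_i\Pi_m+\ell_{i'}\Pi_m+\Pi_m .
\end{align}
Multiplication by $\Pi_{m-1}$ reduces this to $m=1$. An element of $\Pi_2$ has the form $w^2p_2(z)+wp_1(z)+p_0(z)$, where $p_2,p_1,p_0$ have degrees at most $2a$, $a+b$, $2b$.

By coprimality, $p_2=\phi_iv+\phi_{i'}v'$ for polynomials $v,v'$ of degree at most $a$. Subtracting $\ell_i\,wv+\ell_{i'}\,wv'$ removes $p_2$. Next take $k=b,b-1,\dots,1$ in turn. Since $\zeta_i\ne\zeta_{i'}$, a combination of $z^k\ell_i$ and $z^k\ell_{i'}$ removes the coefficients of both $wz^{a+k}$ and $z^{b+k}$. It changes no higher coefficient of $p_1$ or $p_0$. The remainder belongs to $\Pi_1$, which proves \eqref{div}.

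Induction on $m$ now gives
\begin{align}\label{div2}
\Pi_{m+1}=\ell_i\Pi_m+\ell_{i_1}\cdots\ell_{i_m}\Pi_1+\Pi_m\qquad\text{whenever } i\notin\{i_1,\dots,i_m\}.
\end{align}
Indeed, apply \eqref{div} with $i'=i_1$, and expand the factor $\Pi_m$ in $\ell_{i_1}\Pi_m$ by the induction hypothesis.

\emph{Step 3: a spanning property.} Fix $1\le d\le n-1$, let $m=n-d-1$, and put
\begin{align*}
\pi_j:=(\ell_1\cdots\ell_j)(\ell_{j+d+2}\cdots\ell_n)\in\Pi_m,\qquad 0\le j\le m .
\end{align*}
Empty products equal $1$. The second product has $m-j$ factors and does not contain $\ell_{j+1}$. For $j<m$, \eqref{div2} therefore gives
\begin{align*}
\ell_1\cdots\ell_j\,\Pi_{m-j+1}\subset\ell_1\cdots\ell_{j+1}\,\Pi_{m-j}+\pi_j\Pi_1+\Pi_m .
\end{align*}
Combine these inclusions for $j=0,\dots,m-1$, and use $\ell_1\cdots\ell_m=\pi_m$. Constant multiples of the $\pi_j$ lie in $\Pi_m$, so we obtain
\begin{align}\label{span}
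\Pi_{n-d}=\sum_{j=0}^{n-d-1}\pi_j\Pi_1^0+\Pi_{n-d-1}.
\end{align}

\emph{Step 4: construction of the system.} We label the edges $j\to i$, $0\le j<i\le n$, by elements $\ell_{ij}\in\Pi_1^0$. Let $W$ be the sum, over all paths from $0$ to $n$, of the products of the labels. Start with $\ell_{i,i-1}=\ell_i$ and all other labels zero. Then $P-W\in\Pi_{n-1}$ by \eqref{top}.

Let $1\le d\le n-1$. Suppose that edges of length greater than $d$ still have label zero and that $P-W\in\Pi_{n-d}$. We assign labels to the edges $j\to j+d+1$. The paths made of one such edge and edges of length one add $\sum_j\pi_j\ell_{j+d+1,j}$ to $W$. Every other new path has at most $n-d-1$ edges, so its product lies in $\Pi_{n-d-1}$. By \eqref{span}, the new labels can be chosen so that $P-W\in\Pi_{n-d-1}$.

At the end $P-W$ is constant. It vanishes at the origin, so $P=W$. Put $\bB_i=\ell_{i0}$ and $\bA_{ij}=\ell_{ij}$ for $1\le j<i$, and let the other entries of $\bA$ be zero. The last component of $(I-\bA)^{-1}\bB=\sum_{l<n}\bA^l\bB$ is the path sum $W$.
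\end{proof}

\subsection{Proof of Theorem \ref{T1}: Lower Bound}\label{S54}

\emph{A polynomial with the maximal number of sign changes.} List $\cE_n$ as $\gamma_1<\dots<\gamma_N$. For $\theta\in(0,1)$ put $M:=2\theta^{-2\gamma_N}/T$. Define $P^*\in\Pi_n^0$ by
\begin{align*}
P^*_{jk}:=(-1)^i\,\Gamma(\gamma_i)\,\theta^{\gamma_i^2}M^{\gamma_i}\qquad\text{when }(j,k)\in\Lambda_n,\ j\alpha+k=\gamma_i .
\end{align*}
Let $m_i\ge1$ be the number of points of $\Lambda_n$ with $j\alpha+k=\gamma_i$. At the increasing sequence of points $t_l:=\theta^{-2\gamma_l}/M\in(0,T)$ we have
\begin{align*}
t_l\,(\cT P^*)(t_l)=\theta^{-\gamma_l^2}\sum_{i=1}^N(-1)^im_i\,\theta^{(\gamma_i-\gamma_l)^2}.
\end{align*}
For small $\theta$ the term $i=l$ dominates. Hence $(\cT P^*)(t_l)$ has sign $(-1)^l$ for $l=1,\dots,N$.

\emph{The polynomial is split.} In either edge polynomial, the coefficient of $y^i$ has modulus $\Gamma(\mu_i)\theta^{\mu_i^2}M^{\mu_i}$, where $\mu_i=\mu_0+i\beta>0$. Here $\beta=1$ for the first polynomial and $\beta=\alpha+a-b\ne0$ for the second.

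For $l$ between $0$ and the degree, consider the circle $|y|=(\theta^{-2\mu_l}/M)^\beta$. On it, the $i$th term has modulus $\Gamma(\mu_i)\theta^{\beta^2(i-l)^2}$ times a factor independent of $i$. For small $\theta$, the $l$th term exceeds the sum of the moduli of the others. By Rouch\'e's theorem the circle encloses exactly $l$ roots. The radii increase with $l$, so each annulus between consecutive circles contains exactly one root. That root is simple, and it is real because the coefficients are real. Thus $P^*$ is split.

We fix such a $\theta$. Lemma \ref{Lreal} gives a strictly lower triangular system $(A_\gamma,B_\gamma)$ with $K_n=\cT P^*$.

\emph{The open set.} Let $\mathcal O$ be the set of systems satisfying
\begin{align}\label{open}
\Omega T<\epsilon\qquad\text{and}\qquad(-1)^lK_n(t_l)>0,\quad l=1,\dots,N .
\end{align}
The first condition is equivalent to $\sum_\gamma\|A_\gamma\|(T/\epsilon)^\gamma<1$. Together with Lemma \ref{L21}, this shows that $\mathcal O$ is open.

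Let $X_\eta:=\operatorname{diag}(\eta,\eta^2,\dots,\eta^n)$ and $L_\gamma:=X_\eta A_\gamma X_\eta^{-1}$. Then $L_\gamma=O(\eta)$ as $\eta\downarrow0$. Passing to the system $(L_\gamma,X_\eta B_\gamma)$ multiplies $K_n$ by $\eta^n$. For small $\eta$, this strictly lower triangular system lies in $\mathcal O$.

Next let $S_\gamma:=L_\gamma+L_\gamma^\top-\sqrt\eta\,I$. These matrices are symmetric, tend to zero, and are negative definite for small $\eta$. For $i>j$, the $(j,i)$ entry of $X_\eta^{-1}L_\gamma^\top X_\eta$ is $\eta^{2(i-j)}(A_\gamma)_{ij}$. Hence $X_\eta^{-1}S_\gamma X_\eta\to A_\gamma$. By Lemma \ref{L21}, the system $(S_\gamma,X_\eta B_\gamma)$ satisfies $\eta^{-n}K_n(t_l)\to(\cT P^*)(t_l)$. It too lies in $\mathcal O$ for small $\eta$.

\emph{Optimal controls.} Take any system in $\mathcal O$. By \eqref{open} and part (i), $K_n$ has exactly $N-1$ zeros in $(0,T)$, all simple. By \eqref{voc}, the only control that maximizes $x_n(T)$ is
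\begin{align*}
\overline u(t)=\operatorname{sign}K_n(T-t).
\end{align*}
In particular, no other control reaches its terminal state. Therefore $\Sw(\Sigma,T)=N-1$.

If $x_0=0$ and $T'<T$, every control satisfies $x_n(T')\le\int_0^{T'}|K_n|<\int_0^T|K_n|$. The terminal state of $\overline u$ thus cannot be reached earlier. This proves (ii) and (iii). \qed

\subsection{Proof of Corollary \ref{C1}}

Let $s_1,\dots,s_k$ be the switching times of $\overline u$, with $k<N$. Some nontrivial combination $\sigma$ of $k+1$ of the functions $e_\gamma$, $\gamma\in\cE_n$, vanishes at all the points $T-s_i$. By Descartes' rule these zeros are simple and there are no others. After a change of sign, $\overline u=\operatorname{sign}\sigma(T-\cdot)$. Write $\sigma=\cT P$ with $P\in\Pi_n^0$.

The split polynomials form an open subset of $\Pi_n^0$ that is invariant under nonzero scalar multiples. Hence $P+cP^*$ and $cP^*$ are both split for large $c$. Realize them by Lemma \ref{Lreal} and drive the two systems with the same control. The resulting system has $K_n-K_{2n}=\sigma$. Conjugating both blocks by $X_\eta$ makes $\Omega$ arbitrarily small and multiplies this difference by $\eta^n$. Take $h(x)=x_{2n}-x_n$. \qed

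\subsection{Residues and the Cut Integral}

For a polynomial $R(w,z)$ write $\widehat R(\lambda):=R(\lambda^{-\alpha},\lambda^{-1})$. We allow $|\arg\lambda|\le\pi$ and distinguish the two sides of the negative axis.

\begin{lemma}\label{Lroots}
There are at most $2N+1$ characteristic roots, and at most $N$ of them are real.
\end{lemma}

\begin{proof}
We have $\widehat Q(\lambda)=1+\sum_{\gamma\in\cE_n}q_\gamma\lambda^{-\gamma}$ with real $q_\gamma$. Real characteristic roots are positive, so the second claim is Descartes' rule.

For the first claim we may assume $\widehat Q\not\equiv1$. Let $\gamma^*$ be the largest exponent with $q_{\gamma^*}\ne0$. Then $\gamma^*\le N$ by Lemma \ref{LA2}. We apply the argument principle, in the classical way \cite{PS}, to $\Psi(s):=1+\sum q_\gamma e^{-\gamma s}$ on the rectangle $|\operatorname{Re}s|\le R$, $|\operatorname{Im}s|\le\pi'$. Here $\pi'>\pi$ is chosen so that $\Psi$ has no zero on the lines $\operatorname{Im}s=\pm\pi'$.

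On each of these lines, $\operatorname{Re}\Psi$ is a nontrivial combination of at most $N+1$ real exponentials. It has at most $N$ zeros, so the argument of $\Psi$ changes by at most $(N+1)\pi$. As $R\to\infty$, the changes along the right and left sides tend to $0$ and $2\pi'\gamma^*$. Letting $\pi'\downarrow\pi$ bounds the number of roots by $N+1+\gamma^*$.
\end{proof}

Let $L$ be the monic polynomial whose roots are the characteristic roots. It is real, because $\widehat Q(\overline\lambda)=\overline{\widehat Q(\lambda)}$.

\begin{lemma}\label{Ldec}
For each $\sigma\in\cV$ there is a nonzero real polynomial $G$, with only real roots and $\deg G\le5N+2$, such that
\begin{align}\label{dec}
G(D)\sigma(t)=E(t)+\int_0^\infty e^{-rt}\rho(r)\dd r,\qquad t>0 .
\end{align}
Here $E$ is a real solution of $L(D)E=0$. The function $\rho\ge0$ is continuous on $(0,\infty)$, bounded near $0$, and of polynomial growth.
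\end{lemma}

\begin{proof}
Write $\sigma=\cT(P/Q)$ and $H:=\widehat P/\widehat Q$. Choose $R>\Omega$ so large that the series of $P/Q$ converges absolutely for $|w|\le R^{-\alpha}$ and $|z|\le R^{-1}$. Let the contour $\mathcal H$ run from $-\infty$ to $-R$ below the cut, around the circle $|\lambda|=R$, and back above the cut. Hankel's formula $e_\gamma(t)=\frac1{2\pi i}\int_{\mathcal H}e^{\lambda t}\lambda^{-\gamma}\dd\lambda$ can be summed term by term. For every polynomial $G$ it gives
\begin{align}\label{hankel}
G(D)\sigma(t)=\frac1{2\pi i}\int_{\mathcal H}e^{\lambda t}G(\lambda)H(\lambda)\dd\lambda .
\end{align}

Put
\begin{align*}
J(r):=\operatorname{Im}\Bigl(\widehat P(re^{i\pi})\,\overline{\widehat Q(re^{i\pi})}\Bigr),
\qquad\text{so that}\qquad
\operatorname{Im}H(re^{i\pi})=\frac{J(r)}{|\widehat Q(re^{i\pi})|^2}
\end{align*}
away from the zeros of $\widehat Q$. The function $J$ is a real combination of the powers $r^{-\gamma}$, $\gamma\in\cE_{2n}$.

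If $J\not\equiv0$, let $r_1,\dots,r_k$ be its positive zeros, repeated according to multiplicity. Descartes' rule and Lemma \ref{LA2} give $k\le4N+2$. If $J\equiv0$, take instead the positive zeros of $\operatorname{Re}\widehat Q(re^{i\pi})$, of which there are at most $N$. Define
\begin{align*}
G(\lambda):=\pm\lambda^N\prod_{l=1}^k(\lambda+r_l).
\end{align*}

A zero of $\widehat Q$ on the cut is a zero, of at least the same order, of both $J$ and $\operatorname{Re}\widehat Q$. Hence $GH$ has no pole on either side of the cut. Near $\lambda=0$, $|\widehat Q|$ is bounded below and $\widehat P=O(|\lambda|^{-N})$, so $GH$ is bounded.

We may therefore shrink the circle in \eqref{hankel} to the origin. This gives \eqref{dec}, where $E$ is the sum of the residues at the characteristic roots and
\begin{align*}
\rho(r)=-\frac1\pi\operatorname{Im}\,(GH)(re^{i\pi}).
\end{align*}
Each residue is annihilated by $L(D)$. Finally, $G(-r)J(r)$ either vanishes identically or has only zeros of even order on $(0,\infty)$. So $\rho$ has constant sign, and we choose the sign of $G$ to make $\rho\ge0$.
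\end{proof}

\subsection{Proof of Theorem \ref{T2}}

By Lemma \ref{Lred}, for (i) and (ii) it suffices to count the zeros of a nonzero $\sigma\in\cV$. Take $G$ from Lemma \ref{Ldec}, and let $m:=\deg L$.

(i) If $G(D)\sigma\equiv0$, then $\sigma$ has at most $5N+1$ zeros by Lemma \ref{LA1}(i). Otherwise Lemma \ref{LC} shows that $G(D)\sigma$ has at most $8m+6+88\,\Omega T$ zeros in $(0,T]$. By Lemmas \ref{LA1}(i) and \ref{Lroots}, the number of zeros of $\sigma$ there is at most
\begin{align*}
(5N+2)+8(2N+1)+6+88\,\Omega T=21N+16+88\,\Omega T .
\end{align*}
Since $N\ge2$, this is at most $29N+88\,\Omega T$.

(ii) Now $L$ has only positive roots, and $m\le N$. The function
\begin{align*}
L(D)G(D)\sigma(t)=\int_0^\infty e^{-rt}L(-r)\rho(r)\dd r
\end{align*}
has an integrand of constant sign. It thus vanishes identically or nowhere. The polynomial $LG$ has only real roots and degree at most $6N+2$. Lemma \ref{LA1}(i) gives the claim.

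(iii) The upper bound is (i). Let $\Sw^*$ denote the maximum in the statement. Theorem \ref{T1}(ii), with $\alpha_0=\alpha$ and $\epsilon=\min\{\delta,\omega T\}$, gives $\Sw^*\ge N-1\ge1$.

The oscillator $\dot x_1=\omega x_2$, $\dot x_2=-\omega x_1+u$, with all other components constant, is a system with $\Omega=\omega$ and $K_1(t)=\sin\omega t$. The unique control maximizing $x_1(T)$ has at least $\omega T/\pi-1$ switchings. Hence
\begin{align*}
2\Sw^*\ge\Sw^*+1\ge\max\{N,\omega T/\pi\},
\end{align*}
which is the lower bound. \qed

\section*{Appendices}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\section{Preliminaries}\label{AA}

The three facts in the next lemma are classical. The first is Rolle's theorem, applied to one linear factor at a time. The second is Descartes' rule for real exponents \cite[Part V]{PS}. The third is P\'olya's Wronskian criterion \cite[Chapter XI]{KS}.

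\begin{lemma}\label{LA1}
\begin{enumerate}[(i)]
\item Let $y\not\equiv0$ be real analytic on an interval, and let $G$ be a real polynomial of degree $m$ with only real roots. If $G(D)y\equiv0$, then $y$ has at most $m-1$ zeros. Otherwise $y$ has at most $m$ more zeros than $G(D)y$.
\item A nontrivial real combination of $m$ distinct real powers of $t$ has at most $m-1$ positive zeros.
\item Let $y_1,\dots,y_m$ be real analytic on an interval. Suppose that, for each $l\le m$, the Wronskian of $y_1,\dots,y_l$ has no zero. Then every nontrivial real combination of $y_1,\dots,y_m$ has at most $m-1$ zeros.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{LA2}
Formulas \eqref{Nconst} and \eqref{Ngen} hold in the stated cases. In all cases,
\begin{align*}
N>n,\qquad\max\cE_n\le N,\qquad\#\cE_{2n}\le4N+3 .
\end{align*}
\end{lemma}

\begin{proof}
Two distinct points of $\Lambda_n$ can have the same value of $j\alpha+k$ only if $\alpha=p/q$ in lowest terms with $q\le n$. Otherwise $N=\#\Lambda_n-1$, which is \eqref{Ngen}.

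Let $a=0$, $b=1$ and $q\le n$. If $(j,k)\in\Lambda_n$ and $j\ge q$, then $(j-q,k+p)\in\Lambda_n$ has the same value. So each value has exactly one representative with $j<q$. This gives $N=\sum_{j=0}^{q-1}(n-j+1)-1$, which is \eqref{Nconst}.

The set $\cE_n$ contains $\alpha,1,\dots,n$, so $N>n$. From a nonzero point of $\Lambda_n$ we can pass to $(j,k-1)$ if $k>0$, and to $(j-1,0)$ if $k=0$. Consecutive elements of $\cE_n\cup\{0\}$ therefore differ by at most $1$. Hence $\max\cE_n\le N$.

Finally, let $(j,k)\in\Lambda_{2n}$ and $k'=\lfloor k/2\rfloor$. Let $j'=\lfloor j/2\rfloor$ if $a\le b$, and $j'=\lceil j/2\rceil$ if $a>b$. Then $(j',k')\in\Lambda_n$, and $(j,k)-2(j',k')$ takes at most four values. Thus $\#\cE_{2n}+1\le4(N+1)$.
\end{proof}

\section{Well-posedness and Representation of the State}\label{AB}

The coefficients of a convergent power series satisfy $|r_{jk}|\le C\varrho^{-j\alpha-k}$ for some $C,\varrho>0$. By Stirling's formula, the series defining $\cT R$ converges absolutely in $L^1(0,T)$ and locally uniformly on $\operatorname{Re}t>0$. Since $e_\gamma*e_{\gamma'}=e_{\gamma+\gamma'}$, we have $\cT(RR')=\cT R*\cT R'$.

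\begin{proof}[Proof of Lemma \ref{L21}]
Equation \eqref{state} reads $x=x_0+\mathcal A*x+\mathcal B*u$, where $\mathcal A=\cT\bA$ and $\mathcal B=\cT\bB$. Put $\mathcal R:=\cT((I-\bA)^{-1}-I)$. The product rule gives
\begin{align*}
\mathcal R=\mathcal A+\mathcal A*\mathcal R=\mathcal A+\mathcal R*\mathcal A,\qquad K=\mathcal B+\mathcal R*\mathcal B .
\end{align*}
Hence $y\mapsto y+\mathcal R*y$ is the inverse of $y\mapsto y-\mathcal A*y$ on $C([0,T];\R^n)$. This proves existence, uniqueness and \eqref{voc}.

The Taylor coefficients of $(I-\bA)^{-1}\bB$ are polynomials in $\Sigma$. The constants $C,\varrho$ can be chosen locally uniformly in $\Sigma$. Dominated convergence gives the continuity of $K(t)$.
\end{proof}

\section{An Auxiliary Lemma}\label{AC}

\begin{lemma}\label{LC}
Let $L$ be a real monic polynomial of degree $m$ whose roots lie in $\{|\lambda|\le\omega\}\setminus(-\infty,0]$. Let $E$ be a real solution of $L(D)E=0$. Let $\rho\ge0$ be measurable and bounded by a polynomial on $(0,\infty)$. If
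\begin{align*}
y(t):=E(t)+\int_0^\infty e^{-rt}\rho(r)\dd r
\end{align*}
is not identically zero, then it has at most $8m+6+88\,\omega T$ zeros in $(0,T]$.
\end{lemma}

\begin{proof}
If $m=0$, then $y>0$. Otherwise $\omega>0$, and we rescale time so that $\omega=1$. Put
\begin{align*}
k:=3m+2+\lceil44T\rceil,\qquad\nu:=m+k .
\end{align*}
Since $2\nu\le8m+6+88T$, it suffices to rule out $2\nu+1$ zeros $0<t_1\le\dots\le t_{2\nu+1}\le T$.

By Rolle's theorem, $y^{(\nu)}$ vanishes at some $t_*\in[t_1,t_{\nu+1}]$. Translate $t_*$ to the origin. This replaces $\rho$ by $e^{-rt_*}\rho$, which has finite moments of all orders. Now $y^{(\nu)}(0)=0$, and $y$ has at least $\nu$ zeros in $[0,T]$. Put
\begin{align*}
M:=\max_{[0,T]}|y^{(\nu)}|,\qquad\eta:=16^{-k}M .
\end{align*}
We have $M>0$, since a nonzero polynomial of degree less than $\nu$ cannot have $\nu$ zeros.

\emph{Low derivatives are small.} For $j\le m$, the function $y^{(j)}$ has at least $\nu-j$ zeros in $[0,T]$. Moreover $\nu-j\ge k\ge16eT$. The remainder formula for Hermite interpolation gives
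\begin{align*}
|y^{(j)}(0)|\le\frac{MT^{\nu-j}}{(\nu-j)!}\le M\Bigl(\frac{eT}{\nu-j}\Bigr)^{\nu-j}\le\eta .
\end{align*}
The moduli of the coefficients of $L$ sum to at most $2^m$, and $L(-r)$ has constant sign for $r\ge0$. Therefore
\begin{align}\label{mass}
\int_0^\infty|L(-r)|\rho(r)\dd r=|L(D)y(0)|\le2^m\eta .
\end{align}

\emph{Separation of the large rates.} Write $y=y_0+y_\infty$, where $y_\infty(t):=\int_2^\infty e^{-rt}\rho(r)\dd r$. The function $y_0$ is entire. For $r\ge2$ we have $|L(-r)|\ge(r/2)^m$. By \eqref{mass}, $|y_\infty^{(j)}(0)|\le4^m\eta$ for $j\le m$. Consequently
\begin{align}\label{jets}
|y_0^{(j)}(0)|\le2\cdot4^m\eta\quad(j\le m),\qquad|D^iL(D)y_0(0)|\le2^{m+i}\eta\quad(i\ge0).
\end{align}
The second bound uses \eqref{mass} and $L(D)y_0(t)=\int_0^2e^{-rt}L(-r)\rho(r)\dd r$.

\emph{All derivatives of $y_0$ are controlled.} Consider the formal series $\Phi(\xi):=\sum_{i\ge0}y_0^{(i)}(0)\xi^i$ and the polynomial $\widetilde L(\xi):=\xi^mL(1/\xi)$. The coefficient of $\xi^{m+i}$ in $\widetilde L\Phi$ is $D^iL(D)y_0(0)$. By \eqref{jets}, for every $i\ge0$ the coefficient of $\xi^i$ in $\widetilde L\Phi$ has modulus at most $2\cdot8^m2^i\eta$.

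On $|\xi|\le1/4$ we thus have $|\widetilde L\Phi|\le4\cdot8^m\eta$ and $|\widetilde L|\ge(3/4)^m$. Hence $\Phi$ is holomorphic on this disc, with $|\Phi|\le4\cdot11^m\eta$. Cauchy's estimate gives $|y_0^{(i)}(0)|\le4\cdot11^m4^i\eta$. Summing the Taylor series and using the choice of $k$, we obtain
\begin{align*}
\max_{[0,T]}|y_0^{(\nu)}|\le4\cdot11^m4^\nu e^{4T}\eta=4\cdot44^m4^{-k}e^{4T}M\le\frac M4 .
\end{align*}

\emph{Conclusion.} Since $y^{(\nu)}(0)=0$, it follows that $|y_\infty^{(\nu)}(0)|\le M/4$. Because $\rho\ge0$, the function $|y_\infty^{(\nu)}|$ is nonincreasing. Hence $|y^{(\nu)}|\le M/2$ on $[0,T]$, which contradicts $M>0$.
\end{proof}

\end{document}
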